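# A BOREL–CANTELLI PROOF OF THE ANILY–FEDERGRUEN THEOREM ON SIMULATED ANNEALING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anily and Federgruen gave conditions under which simulated annealing on a finite set, with general acceptance probabilities and steady-state vectors of bounded variation, does or does not reach an optimum and converge. We derive their theorem from the Borel–Cantelli lemmas, without the ergodic theory of non-stationary chains. Two side conditions implicit in the original proof are made explicit. One concerns switches between solutions of equal value, the other switches between local optima. Examples show that neither can be omitted.

COUPLING; NON-STATIONARY MARKOV CHAINS; COOLING SCHEDULES

## 1. Introduction and summary

> 'All roads lead to Rome' (proverb).

A search that accepts only improvements ends at the first local optimum it meets. *Simulated annealing* (Kirkpatrick et al. (1983)) also accepts switches to worse solutions, with probabilities that vanish as a control parameter is lowered to 0. These probabilities are specified by *acceptance probability functions* (a.p.f.'s). Anily and Federgruen (1987a), henceforth AF, studied four properties of the method for general a.p.f.'s:

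(a) *Reachability.* Whatever the start, a global optimum is almost surely visited.

(b) *Weak ergodicity.* The distribution of the current solution forgets the start.

(c) *Strong ergodicity.* This distribution has a limit, the same for all starts.

(d) *Convergence to the optima.* The current solution is optimal with probability tending to 1.

Their main result (Theorem 2 in AF) assumes steady-state vectors of bounded variation. If one series of acceptance probabilities diverges, it yields (a)–(c) and reduces (d) to a property of those vectors. If a second series converges and a suboptimal local optimum exists, it rules out all four properties.

This paper proves the positive part with a single construction. We drive all runs of the algorithm by the same random numbers, arranged so that infinitely often every run is *reset* to one optimal solution. These numbers also drive a reference sequence, which is kept exactly in steady state by occasional *corrections*. Only finitely many corrections occur, so after a sufficiently late reset any run coincides with the reference sequence for ever. All the positive assertions follow at once. The negative part is a union bound.

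We state the theorem with two side conditions, (4) and (5) below, on which the original proof implicitly relies. Both are automatic when neighborhoods are symmetric and ties are accepted with constant probability. Without them the printed statement is false.

The proof in AF uses the ergodic coefficient of Dobrushin (1956), results from Isaacson and Madsen (1976), and a theorem of Anily and Federgruen (1987b). Mitra et al. (1986) follow a similar route for exponential a.p.f.'s. The shortest treatment we know is the textbook form of this route, see Winkler (2003). It needs the contraction and product inequalities for the coefficient, a criterion for weak ergodicity, and a telescoping estimate with a double limit for strong ergodicity. Reachability then requires an argument of its own. None of these steps appears below. Hajek (1988) obtains a sharp condition for (d) by a longer argument, for exponential a.p.f.'s under a reversibility assumption.

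Our ingredients are known, and the contribution lies in their combination. The use of paths to a fixed optimum, and the trapping idea in the negative part, are taken from AF. Coupling goes back to Doeblin (1938). Griffeath (1975) used it to prove weak ergodicity of non-stationary chains, and Douc et al. (2004) applied coupling bounds to annealing. Driving all runs by common random maps is familiar from Propp and Wilson (1996). Our correction is the usual maximal coupling, see Lindvall (1992); Roberts and Rosenthal (2007) couple slowly changing dynamics in a related way. Guo et al. (2025) compare annealed diffusions, in relative entropy, with a process having the exact target distributions. He et al. (2026) carry their approach over to finite reversible chains.

The model is described in Section 2, the theorem is proved in Section 3, and the side conditions are examined in Section 4.

## 2. Notation and preliminaries

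Let $X=\{1,\dots,N\}$ be the set of solutions, with values $f_1\le\dots\le f_N$ to be minimized. Solution $i$ has a neighborhood $X_i\subset X$ containing $i$. From $i$, a neighbor $j\in X_i$ is proposed with probability $g_{ij}>0$, and $g_{ij}=0$ for $j\notin X_i$. Let $d$ be the smallest positive $g_{ij}$. Let $n\ge1$ be such that at most $n$ switches between neighbors lead from any solution to solution 1.

A proposal is accepted with probability $a_{ij}(c)\in(0,1]$, where $c>0$ is the control parameter. As $c\downarrow0$, every $a_{ij}(c)$ has a limit, and

$$a_{ij}(c)\downarrow0\quad\text{if } f_j>f_i,\qquad a_{ij}(c)\uparrow1\quad\text{if } f_j<f_i, \tag{1}$$

monotonicity being required only for small $c$. Iteration $k$ uses the value $c_k$, where $c_k\downarrow0$. Its transition matrix $P(k)$ is given by

$$P(k)_{ij}=g_{ij}a_{ij}(c_k)\quad(j\ne i),\qquad P(k)_{ii}=1-\sum_{j\ne i}P(k)_{ij}\ \ge d. \tag{2}$$

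Write $\pi(k)$ for the steady-state vector of $P(k)$, and let $P(\infty)=\lim_k P(k)$.

*Definition 1.* A *run* is a Markov chain $\{s_k\}_{k\ge m}$, started at some time $m\ge1$ from some solution, which moves from $s_k$ to $s_{k+1}$ according to $P(k)$.

*Definition 2.* The four properties have the following meaning, with limits taken as $k\to\infty$.

(a) Every run started at time 1 almost surely visits a global optimum.

(b) $\Pr\{s_k=j\}-\Pr\{s'_k=j\}\to0$ for all $j$ and any two runs started at the same time.

(c) For some distribution $\pi$, $\Pr\{s_k=j\}\to\pi_j$ for all $j$ and every run.

(d) $\Pr\{f_{s_k}=f_1\}\to1$ for every run.

Clearly (c) implies (b). AF describe (d) as convergence with probability 1; in their proofs, as here, this refers to the limiting distribution.

The standing regularity assumption in AF is that the steady-state vector has bounded variation as a function of $c$. Since $\{c_k\}$ is monotone, this gives

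$$\sum_k\sum_j|\pi(k+1)_j-\pi(k)_j|<\infty, \tag{3}$$

and we use the assumption only in this form.

The *local optima* are the recurrent states of $P(\infty)$. They form a set $X^*$, which we split into

$$A=\{i\in X^*:f_i=f_1\},\qquad B=\{i\in X^*:f_i>f_1\}.$$

By (1), the value never increases under $P(\infty)$. The global optima thus form a closed set, so $A\neq\emptyset$. Also, *no local optimum has a better neighbor*, since the chain $P(\infty)$ could move to that neighbor and would never return.

We shall use the two Borel–Cantelli lemmas. If $\sum_k\Pr(E_k)<\infty$, then almost surely only finitely many of the events $E_k$ occur. If the sum diverges and the events are independent, then almost surely infinitely many occur.

## 3. Main results

As in AF, let

$$\underline a(c)=\min_{i\in X,\ j\in X_i}a_{ij}(c),\qquad \bar a(c)=\max_{i\in X^*,\ j\in X_i\setminus X^*}a_{ij}(c).$$

The two side conditions are

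$$\sum_k|\underline a(c_{k+1})-\underline a(c_k)|<\infty, \tag{4}$$

$$\sum_k a_{ij}(c_k)<\infty\qquad\text{for all } i\in A,\ j\in X_i\cap B. \tag{5}$$

The original proof takes $\underline a(c_k)$ to be eventually monotone, which implies (4). It also uses $\bar a$ as if the maximum covered all switches out of a recurrent class of $P(\infty)$. On that reading, (5) is contained in the hypothesis of part (ii) below.

**Theorem 1.**

(i) *Assume (3) and (4). If $\sum_k\underline a^n(c_{kn})=\infty$, then $\pi=\lim_k\pi(k)$ exists and (a)–(c) hold, with limit $\pi$. If in addition $\pi_j=0$ whenever $f_j>f_1$, then (d) holds.*

(ii) *If $B\ne\emptyset$ and $\sum_k\bar a(c_k)<\infty$, then (a) and (d) fail. Under (5), so do (b) and (c).*

*Proof.* (i) For $i\neq1$, let $t(i)$ be the solution following $i$ on a shortest path to 1, and let $t(1)=1$. Then $n$ applications of $t$ send every solution to 1. By (2), $P(k)_{i,t(i)}\ge d\,\underline a(c_k)$.

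Let $U_1,U_2,\dots$ be independent and uniform on $[0,1)$. For each $i$ and $k$, cut $[0,1)$ into half-open intervals of lengths $P(k)_{ij}$, $j\in X$, *placing the interval for $t(i)$ first*. Let $F_k(i)$ be the $j$ whose interval contains $U_k$. We generate all runs by $s_{k+1}=F_k(s_k)$. If $U_k<d\,\underline a(c_k)$, the whole map $F_k$ equals $t$.

*Resets.* Call the block of iterations $I_l=\{(l-1)n+1,\dots,ln\}$ a *reset* if $F_k=t$ for all $k\in I_l$. These events are independent, and the $l$th has probability at least

$$d^n\prod_{k\in I_l}\underline a(c_k)\ \ge\ d^n\Big(\underline a^n(c_{ln})-n\sum_{k\in I_l}|\underline a(c_{k+1})-\underline a(c_k)|\Big). \tag{6}$$

(Replace the $n$ factors, all in $[0,1]$, by $\underline a(c_{ln})$ one at a time.) By (4) and the hypothesis, these probabilities have an infinite sum. Hence there are almost surely infinitely many resets.

*Corrections.* We construct $y_1,y_2,\dots$ with $y_k$ distributed as $\pi(k)$, using fresh randomness for all additional draws. Draw $y_1$ from $\pi(1)$. If $y_k$ has distribution $\pi(k)$, then so does $F_k(y_k)$, because $U_k$ is independent of $y_k$ and $\pi(k)P(k)=\pi(k)$.

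Given $F_k(y_k)=j$, put $y_{k+1}=j$ with probability $\min\{1,\pi(k+1)_j/\pi(k)_j\}$. Otherwise make a *correction*: draw $y_{k+1}$ with weights proportional to the positive part of $\pi(k+1)-\pi(k)$. A correction has probability $\sum_j(\pi(k+1)_j-\pi(k)_j)^+$, and so

$$\Pr\{y_{k+1}=j\}=\min\{\pi(k)_j,\pi(k+1)_j\}+(\pi(k+1)_j-\pi(k)_j)^+=\pi(k+1)_j.$$

By (3), there are almost surely only finitely many corrections.

*Conclusion.* Fix a run. Almost surely, some reset begins after the run has started and after all corrections. This reset brings both the run and $\{y_k\}$ to solution 1, which proves (a). From then on both follow the same maps, so $s_k=y_k$ for all large $k$. Therefore

$$|\Pr\{s_k=j\}-\pi(k)_j|\le\Pr\{s_k\ne y_k\}\to0.$$

By (3), $\{\pi(k)\}$ is a Cauchy sequence and has a limit $\pi$. This proves (c), hence (b), and the assertion about (d).

(ii) For non-empty $C\subset X$, let $e_k(C)=\max_{i\in C}\sum_{j\notin C}P(k)_{ij}$. Call $C$ a *trap* if $\sum_ke_k(C)<\infty$. A run that is in a trap $C$ at time $m$ ever leaves it with probability at most $\sum_{k\ge m}e_k(C)$. For large $m$ this is less than $1/3$.

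No member of $B$ has a neighbor in $A$, so $e_k(B)\le\bar a(c_k)$ and $B$ is a trap. By (2), a run started in $B$ at time 1 stays put until time $m$ with probability at least $d^{m-1}$. It therefore remains in $B$ for ever with positive probability, and (a) and (d) fail.

Under (5), $A$ is a trap as well. Start two runs at a large time $m$, one in $B$ and one in $A$. At every later time the first is in $B$ with probability above $2/3$, and the second with probability below $1/3$. Thus (b) fails, and with it (c). ∎

## 4. The two side conditions

Condition (4) holds whenever each sequence $\{a_{ij}(c_k)\}$ has bounded variation. For $f_i\neq f_j$ this follows from (1), so only ties are at issue. In particular (4) holds if ties are accepted with constant probability, as with the Metropolis and Hastings a.p.f.'s. It also holds for a.p.f.'s from either of the function classes proposed in AF (their Definitions 1 and 2), whose bounded members have bounded variation.

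The condition is used only to sum (6). It is not needed if $\lim_k\underline a(c_k)>0$, since the left side of (6) is then bounded away from 0. In general, however, it cannot be omitted.

*Example 1.* Let $N=3$ with $f$ constant, $X_1=\{1\}$, $X_2=\{1,2,3\}$ and $X_3=\{2,3\}$. Take $g_{ij}=1/|X_i|$ for $j\in X_i$, $n=2$ and $c_k=1/k$. Let $a_{21}$ and $a_{32}$ be step functions with value $b_k$ at $c_k$, where

$$b_k=l^{-1/2}\quad\text{if } k=2^l,\ l\ge1,\qquad b_k=2^{-k}\quad\text{otherwise}.$$

All other a.p.f.'s equal 1. Every a.p.f. has a limit, the steady-state vector is always $(1,0,0)$, and $\sum_k\underline a^2(c_{2k})\ge\sum_l1/l=\infty$.

A run started from 3 at time $m$ reaches 1 only by moving to 2 at some iteration $r\ge m$, waiting there, and moving to 1 at an iteration $k>r$. The probability of this is at most

$$\sum_{m\le r<k}b_rb_k(2/3)^{k-r-1}.$$

This series converges. The terms with $b_r=2^{-r}$ or $b_k=2^{-k}$ sum to at most 6, and the others to at most $\sum_l l\,(2/3)^{2^{l-1}-1}$. For large $m$ the probability is therefore below $1/2$, whereas a run started from 1 stays there. So (b) and (c) fail.

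Condition (5) is vacuous for symmetric neighborhoods, because no member of $B$ has a neighbor in $A$. For asymmetric neighborhoods it cannot be omitted, even with exponential a.p.f.'s.

*Example 2.* Let $(f_1,f_2,f_3)=(0,1,3)$, $X_1=\{1,2\}$, $X_2=\{2,3\}$ and $X_3=\{3,1\}$, with $g_{ij}=1/2$ for $j\in X_i$. Take $a_{ij}(c)=\min\{1,\exp((f_i-f_j)/c)\}$ and $c_k=1/\log(k+2)$. Writing $x_k=1/(k+2)$, we have

$$a_{12}(c_k)=x_k,\qquad a_{23}(c_k)=x_k^2,\qquad a_{31}(c_k)=1.$$

The components of $\pi(k)=(x_k,1,x_k^2)/(1+x_k+x_k^2)$ are monotone in $k$, as is $\underline a(c_k)$, so (3) and (4) hold. Moreover $A=\{1\}$, $B=\{2\}$, and $\bar a(c_k)=x_k^2$ is summable.

Every run moves round the cycle $1\to2\to3\to1$. Almost surely it leaves 2 only finitely often, since $\sum_kx_k^2<\infty$. It cannot stay at 3 for ever, nor at 1, since $\sum_kx_k=\infty$. Hence every run almost surely settles at solution 2. Properties (a) and (d) fail, as Theorem 1(ii) requires, but (b) and (c) hold with $\pi=(0,1,0)$.
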